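# A Short Proof of the Density Theorem for Deep Neural Network Operators with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costarelli proved that multi-layer neural network (NN) operators of any fixed depth uniformly approximate every continuous function on $[-1,1]$. We give a short, self-contained proof. One telescoping sum settles the one-layer case. Each further layer is inserted next to the input, where uniform continuity controls its effect and no estimate is needed. The argument uses none of the symmetry, smoothness, concavity and decay conditions of the original theorem. It applies to every continuous non-decreasing sigmoidal function with $\sigma(-1)<\sigma(0)<\sigma(1)$.

**Keywords:** deep neural networks, neural network operators, density results, sigmoidal functions.

**AMS Subject Classification:** 41A30; 41A36.

## 1 Introduction

By Cybenko's theorem [8], shallow networks with a continuous sigmoidal activation are dense in the continuous functions on a cube. NN operators give explicit approximating networks, built from samples of the target function. They originate with Cardaliaguet and Euvrard [4]. Chen and Cao [5] treated the logistic activation, and Costarelli and Spigler [7] a class of sigmoidal activations.

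Costarelli [6] introduced a multi-layer version of these operators, and his main result [6, Theorem 3] is their density at every fixed depth. A Kantorovich variant was later studied by Sharma and Singh [11].

The only earlier proof of this theorem known to us is the one in [6]. It quotes from [7] the one-layer convergence theorem and the properties of the kernel. It then adds a layer at the *output* of a network which approximates the identity. The resulting error is estimated neuron by neuron with a Lipschitz bound, and the accuracy of the inner network is matched to the width of the new layer. This is done for two layers and again in the inductive step.

We add the new layer at the *input*. The existing layers then form one fixed continuous function on a square, and the new layer moves its argument by a uniformly small amount. This removes the Lipschitz estimates, the matching of tolerances and the separate two-layer case. We also prove the one-layer theorem in a few lines, so no result of [6] or [7] is used.

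The ingredients are classical. Splitting a sum into near and far nodes goes back to Bernstein [3]. Telescoping is a standard way to sum kernels of this type; see, e.g., [1, 7]. Bounds for the tail of the kernel in terms of the activation itself appear, for smooth symmetric activations, in the work of Anastassiou [2]. Increasing depth by layers close to the identity is a familiar device [9, 10], and it also underlies [6]. Our contribution is the shorter argument and the weaker hypotheses that it permits.

Section 2 contains the definitions, and Sections 3 and 4 contain the proof. Section 5 gives examples, which the proof does not need.

## 2 Preliminaries

Let $I:=[-1,1]$ and $\theta(x):=x$. For $f\in C(I)$, let $\|f\|_\infty$ be its uniform norm and let
$$\omega(f,\delta):=\sup\{|f(s)-f(t)|: s,t\in I,\ |s-t|\le\delta\}.$$

A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Our standing assumption is:

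**(A)** $\sigma$ is sigmoidal, continuous and non-decreasing, and $\sigma(-1)<\sigma(0)<\sigma(1)$.

*Remark 1.* In [6, Theorem 3], $\sigma$ is a non-decreasing sigmoidal function of class $C^2$, concave on $[0,+\infty)$, such that $\sigma-1/2$ is odd and $\sigma(x)=\mathcal O(|x|^{-\alpha})$ as $x\to-\infty$ for some $\alpha>1$. These conditions imply (A). Indeed, if $\sigma(1)=\sigma(0)=1/2$, concavity would give $\sigma\le 1/2$ on $[1,+\infty)$, which is impossible. Hence $\sigma(1)>1/2$, and $\sigma(-1)<1/2$ by symmetry.

For $n\in\mathbb N_+$, set
$$\phi_\sigma(t):=\tfrac12[\sigma(t+1)-\sigma(t-1)]\ge0,\qquad S_n(x):=\sum_{k=-n}^{n}\phi_\sigma(nx-k).$$
For $u\in\mathbb R$ and integers $a\le b$, telescoping gives
$$\sum_{k=a}^{b}\phi_\sigma(u-k)=\tfrac12\big[\sigma(u-a)-\sigma(u-b)\big]+\tfrac12\big[\sigma(u-a+1)-\sigma(u-b-1)\big]. \tag{2.1}$$
Since $\sigma$ is non-decreasing, the sum is at least the first bracket and at most the second.

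If $x\in I$, the interval $[nx-n,nx+n]$ contains $[0,1]$ or $[-1,0]$. Therefore
$$S_n(x)\ge\sigma(nx+n)-\sigma(nx-n)\ge c:=\min\{\sigma(1)-\sigma(0),\ \sigma(0)-\sigma(-1)\}>0. \tag{2.2}$$

Each layer of the network receives two numbers: the original input $x$, which enters the denominator, and the output $y$ of the preceding layer. Accordingly, for $f\in C(I)$ we write
$$(L_nf)(x,y):=\frac1{S_n(x)}\sum_{k=-n}^{n}f\Big(\frac kn\Big)\phi_\sigma(ny-k),\qquad (x,y)\in I\times\mathbb R.$$
By (A) and (2.2), $L_nf$ is continuous on $I\times\mathbb R$. In this notation, the operators of [6, Definition 2] read as follows.

**Definition 1.** For $x\in I$, the one-layer NN operators are
$$(D^1_{(n)}f)(x)=(F_nf)(x):=(L_nf)(x,x).$$
For $m\ge2$, the $m$-layer NN operators are
$$(D^m_{(n_1,\dots,n_m)}f)(x):=(L_{n_1}f)\Big(x,\ (D^{m-1}_{(n_2,\dots,n_m)}\theta)(x)\Big).$$

## 3 One-layer NN operators: approximation results

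Under stronger assumptions on $\sigma$, the following theorem is due to Costarelli and Spigler [7].

**Theorem 1.** *If $\sigma$ satisfies* (A) *and $f\in C(I)$, then $\|F_nf-f\|_\infty\to0$ as $n\to+\infty$.*

*Proof.* Fix $x\in I$ and $\delta>0$. The number $(F_nf)(x)$ is a convex combination of the values $f(k/n)$, $|k|\le n$, with weights $\phi_\sigma(nx-k)/S_n(x)$. The nodes with $|x-k/n|\le\delta$ contribute at most $\omega(f,\delta)$ to the error $|(F_nf)(x)-f(x)|$.

The other indices form two possibly empty blocks of consecutive integers, given by $nx-k>n\delta$ and by $nx-k<-n\delta$. By the upper bound from (2.1), the sums of $\phi_\sigma(nx-k)$ over these blocks are at most $1-\sigma(n\delta-1)$ and $\sigma(1-n\delta)$, respectively. With (2.2), this gives
$$\|F_nf-f\|_\infty\le\omega(f,\delta)+\frac{2\|f\|_\infty}{c}\big[1-\sigma(n\delta-1)+\sigma(1-n\delta)\big]. \tag{3.1}$$
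Let $n\to+\infty$ and then $\delta\to0$. $\square$

## 4 Multi-layer NN operators

By Remark 1, the next theorem contains [6, Theorem 3].

**Theorem 2.** *Let $\sigma$ satisfy* (A)*, and let $f\in C(I)$ and $\varepsilon>0$. For every $m\ge1$ there exist $n_1,\dots,n_m\in\mathbb N_+$ such that*
$$\|D^m_{(n_1,\dots,n_m)}f-f\|_\infty<\varepsilon. \tag{4.1}$$

*Proof.* The case $m=1$ is Theorem 1. Suppose that $n_1,\dots,n_m$ satisfy (4.1). Keep these layers fixed, and feed a free variable $y$ into the innermost one:
$$H(x,y):=(L_{n_1}f)\Big(x,\ (L_{n_2}\theta)\big(x,\ \dots\ (L_{n_m}\theta)(x,y)\dots\big)\Big).$$
For $m=1$ this means $H=L_{n_1}f$. As a composition of continuous functions, $H$ is uniformly continuous on the square $I\times I$. By Definition 1,
$$(D^m_{(n_1,\dots,n_m)}f)(x)=H(x,x),\qquad (D^{m+1}_{(n_1,\dots,n_m,n)}f)(x)=H\big(x,(F_n\theta)(x)\big).$$
The point $(F_n\theta)(x)$ lies in $I$, being a convex combination of the nodes $k/n$. By Theorem 1, it tends to $x$ uniformly on $I$. Hence
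$$\lim_{n\to+\infty}\big\|D^{m+1}_{(n_1,\dots,n_m,n)}f-D^m_{(n_1,\dots,n_m)}f\big\|_\infty=0. \tag{4.2}$$
The strict inequality (4.1) therefore holds for $m+1$ layers as soon as $n_{m+1}=n$ is large enough. $\square$

*Remark 2.* The proof of (4.2) is valid for all $n_1,\dots,n_m$. Together with Theorem 1, it gives the more precise statement
$$\lim_{n_1\to+\infty}\ \lim_{n_2\to+\infty}\cdots\lim_{n_m\to+\infty}D^m_{(n_1,\dots,n_m)}f=f\quad\text{in } C(I). \tag{4.3}$$

*Remark 3.* Explicit tolerances like those in [6] can be recovered if they are wanted. Suppose that $\sigma$, and hence $\phi_\sigma$, is Lipschitz with constant $\lambda$. Then $L_ng$ is Lipschitz in $y$ with constant $\|g\|_\infty\,\lambda n(2n+1)/c$. Lipschitz constants multiply under composition, so the norm in (4.2) is at most
$$\|f\|_\infty\,\|F_n\theta-\theta\|_\infty\prod_{i=1}^m\frac{\lambda n_i(2n_i+1)}{c}.$$
Together with (3.1), this determines admissible values of $n_1,n_2,\dots$ in turn.

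## 5 Activation functions and examples

Condition (A) is immediate for the examples of [6]. These are the logistic function and the integrals of the central B-splines, which are linear combinations of shifted ReLU or RePU functions. The simplest spline example is the ramp
$$\sigma_R(x):=\min\{1,\max\{0,x+1/2\}\}.$$
Theorem 2 also covers activations excluded from [6, Theorem 3]. For instance, $1/2+\pi^{-1}\arctan x$ fails the decay condition for every $\alpha>1$, and the Gompertz function $\exp(-e^{-x})$ fails the symmetry condition.

One computation shows two limits of the theory. Let $\sigma$ be either $\sigma_R$ or the step function $\sigma_H(x):=(1+\operatorname{sgn}x)/2$. In both cases $\phi_\sigma(0)=1/2$, $\phi_\sigma(1)=1/4$, and $\phi_\sigma(j)=0$ for $j\ge2$. Thus
$$S_n(1)=\frac34,\qquad (F_n\theta)(1)=1-\frac1{3n}.$$
For $f\equiv1$, formula (2.1) now gives
$$(D^2_{(n_1,n_2)}f)(1)=\frac43\,S_{n_1}\Big(1-\frac1{3n_2}\Big)=\frac43-\frac23\,\sigma\Big(-\frac{n_1}{3n_2}\Big). \tag{5.1}$$

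*Example 1 (continuity cannot be omitted).* For $\sigma=\sigma_H$, the value (5.1) is $4/3$ for all $n_1,n_2$. So the conclusion of Theorem 2 fails, although $\sigma_H$ satisfies every part of (A) except continuity.

This bears on [6, Remark 1]. There, smoothness and concavity are replaced by the conditions that $\phi_\sigma$ is non-decreasing on $(-\infty,0)$, non-increasing on $[0,+\infty)$, and positive at $1$. Every continuous activation in that class satisfies (A), since by symmetry
$$\sigma(1)-\sigma(0)=\sigma(0)-\sigma(-1)=\phi_\sigma(0)\ge\phi_\sigma(1)>0.$$
Theorem 2 therefore covers all of them. The class also contains $\sigma_H$, so the multi-layer theorem does not extend to all of its discontinuous members.

*Example 2 (equal widths need not converge).* For $\sigma=\sigma_R$ and $n_1=n_2=n$, the value (5.1) is $11/9$ for every $n$. Hence the iterated limit (4.3) cannot in general be replaced by a joint limit.

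## 6 Conclusions

The density theorem for deep NN operators follows from the telescoping identity (2.1) and uniform continuity. The identity bounds both the denominator and the tails of the one-layer operators. Uniform continuity then shows that every $m$-layer approximant is a uniform limit of $(m+1)$-layer approximants, so density passes from each depth to the next. The optimal relation between the widths of the layers and the order of approximation is not addressed here.

## References

[1] A.-M. Acu and I. Raşa. Neural network operators, shape properties, iteration and associated Markov chains. *arXiv:2611.36527*, 2026.

[2] G.A. Anastassiou. General sigmoid based Banach space valued neural network approximation. *J. Comput. Anal. Appl.*, **31**, 2023.

[3] S.N. Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov*, **13**:1–2, 1912.

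[4] P. Cardaliaguet and G. Euvrard. Approximation of a function and its derivative with a neural network. *Neural Netw.*, **5**(2):207–220, 1992.

[5] Z. Chen and F. Cao. The approximation operators with sigmoidal functions. *Comput. Math. Appl.*, **58**(4):758–765, 2009.

[6] D. Costarelli. Density results by deep neural network operators with integer weights. *Math. Model. Anal.*, **27**(4):547–560, 2022. https://doi.org/10.3846/mma.2022.15974.

[7] D. Costarelli and R. Spigler. Approximation results for neural network operators activated by sigmoidal functions. *Neural Netw.*, **44**:101–106, 2013.

[8] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, **2**:303–314, 1989.

[9] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *arXiv:1905.08539*, 2019.

[10] P. Petersen and J. Zech. Mathematical theory of deep learning, Chapter 3. *arXiv:2407.18384*, 2024.

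[11] M. Sharma and U. Singh. Some density results by deep Kantorovich type neural network operators. *J. Math. Anal. Appl.*, published online December 2023.
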